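# How Many Hops Does Distributed Data Association Need? Resistance Bounds for Model-Generated Scans

Claude

*Autonomous unpublished manuscript*

***Abstract*—Oh's distributed algorithm approximates association probabilities from a neighborhood whose radius diverges as the detection probability tends to one or the false alarm rate tends to zero. We determine how far this dependence can be removed when the scan is drawn from the model, every gate lies within the range of one sensor, and the error at an event is measured in expected total variation. We show that inference on a window has error at most $\exp(-\mathcal R/2)$, where $\mathcal R$ is an effective resistance determined by the gates alone, and that no algorithm improves the constant $1/2$. For $K$ events, the radius needed to guarantee error $\epsilon$ for all likelihoods, detection probabilities and false alarm rates is $(1+o(1))\sqrt{2K\log(1/\epsilon)}$ when $1\ll\log(1/\epsilon)\ll K$. At large event density $\mu$ and fixed $\epsilon\le1/5$, this radius is $\Theta(\mu)$ on the line, $e^{\Theta(\mu)}$ in the plane, and infinite in three dimensions.**

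## I. Introduction

A sensor that must decide which event caused a measurement may need measurements made far away, because events with overlapping gates compete for the same data. Joint probabilistic data association (JPDA) [1] resolves this competition by computing posterior association probabilities. In a sensor network, the distance over which these probabilities depend on the data limits how quickly they can be computed.

Oh [2] applied the correlation decay method of Bayati et al. [3] to this problem and proposed it as a way to find the effective neighborhood size. Up to a logarithmic factor, his algorithm uses

$$\frac{L_{\max}}{L_{\min}}\sqrt{1+\alpha\Delta L_{\max}}\quad\text{hops},\qquad \alpha=\frac{p_{\rm d}}{\lambda_{\rm f}(1-p_{\rm d})}. \tag{1}$$

Here $p_{\rm d}$ is the detection probability, $\lambda_{\rm f}$ is the false alarm rate, $\Delta$ is the maximum degree of the association graph, and $L_{\min},L_{\max}$ bound the likelihoods. The sharper analysis of matchings in [4] also diverges with $\alpha$. These bounds hold for every scan, including scans that the model almost never produces.

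The closest work on data generated by the model is that of Fan, Wee and Yang [5]. They prove that posterior marginals of a planted matching on the line can be approximated locally. Their bounds are averaged over the points and depend on the noise law. When all points are detected, their algorithm begins with a global sort. They leave higher dimensions open.

A related question in probability is whether a point deleted from a randomly perturbed lattice can be noticed. For Gaussian perturbations, it can in one and two dimensions [6], but not in three if the variance is large [7]. Similar questions about conserved charges are studied in physics [8], [9]. This work suggests that, on model-generated scans, geometry can take the place of the parameters in (1).

In this paper, we prove that it can, and we show to what extent. Throughout, scans are drawn from the model, each gate lies in one sensor's range, and error means expected total variation at a given event. Our upper bound controls the whole association posterior of any event by an effective resistance. It contains none of the parameters in (1), and it remains valid for $p_{\rm d}=1$ and $\lambda_{\rm f}=0$.

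Our lower bounds hold for all algorithms. They use networks in which misses, and false alarms in shared gates, are rare. They show that the exponent of the upper bound is exact, that dense planar networks can require a radius exponential in the density, and that in three dimensions a large enough bounded density gives no bound on the radius. The last two statements hold with gated Gaussian likelihoods.

Sections II and III define the problem and the resistance. Section IV gives the upper bound. Section V gives the lower bounds and collects the results in Theorem 4. Longer proofs are in the Appendix.

## II. Data Association

Finitely many sensors have bounded sensing regions $S_i\subset\mathbb R^d$, with union $\mathcal X$. Two sensors are adjacent in the *sensing graph* if their regions intersect. Each of $K$ events has a probability density $L_k$ that vanishes outside its *gate* $G_k$. We assume that each gate is contained in the region of a designated sensor, the *home* of the event.

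Independently of the others, event $k$ is detected with probability $p_{\rm d}\in[0,1]$, and then produces a measurement $X_k\sim L_k$. False alarms form an independent Poisson process of rate $\lambda_{\rm f}\ge0$ on $\mathcal X$. The *scan* $Y$ is the unlabeled set of all these points. The association probabilities are

$$\beta_{yk}=P(X_k=y\mid Y),\qquad y\in Y.$$

These are the probabilities computed in [2], with the gated likelihoods taken as the true densities.

Fix an event $o$. Let $W_r$ be the union of the regions of the sensors within $r$ hops of its home.

*Definition 1:* An *$r$-hop algorithm* knows the entire model, observes $Y\cap W_r$, and outputs numbers $\hat\beta_{yo}$. It may use randomness and unlimited computation. Its error is

$$\mathrm{err}=\mathbb E\max_{J\subseteq Y\cap G_o}\Big|\sum_{y\in J}(\hat\beta_{yo}-\beta_{yo})\Big|.$$

If the output is a distribution, with the remaining mass on a miss, this is the expected total variation distance. The guarantee $e^{-\epsilon}\le\hat\beta/\beta\le e^{\epsilon}$ of [2] implies $\mathrm{err}\le e^\epsilon-1$, so our lower bounds apply to it.

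Without the expectation over scans, $\Omega(K)$ hops can be necessary. Place the events along a line of sensors, let the gate of event $k$ contain only $y_{k-1}$ and $y_k$, with $L_k(y_k)=3L_k(y_{k-1})$, and let $\alpha\to\infty$. Event 1 then takes $y_0$ with probability at most $1/3$. If the distant measurement $y_K$ is deleted, this probability becomes one.

## III. Effective Resistance

*Definition 2:* Let $W\supseteq G_o$ be measurable. A *potential* is a measurable function $\theta:\mathcal X\to[0,1]$ that equals $1$ on $G_o$ and $0$ outside $W$. Its energy, and the *resistance* of $W$, are

$$\mathcal E(\theta)=\sum_{k=1}^K\Big(\sup_{G_k}\theta-\inf_{G_k}\theta\Big)^2,\qquad \mathcal R(W)=\frac1{\inf_\theta\mathcal E(\theta)}.$$

This is Dirichlet's principle for a network in which every event is a unit resistor across its gate.

We consider two kinds of classes of models. The class $\mathcal C_K$ contains all models with at most $K$ events. The class $\mathcal C_{d,\mu}$ contains the models in $\mathbb R^d$ of *density* at most $\mu$: for every sensor and every $j\ge1$, at most $\mu j^d$ events have their home within $j$ hops of it. Neither class restricts $L_k$, $p_{\rm d}$ or $\lambda_{\rm f}$.

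*Lemma 1:* The resistance $\mathcal R(W_r)$ is at least $(r+1)^2/K$ in $\mathcal C_K$, at least $(r+1)/\mu$ in $\mathcal C_{1,\mu}$, and at least $\log(r+2)/(2\mu)$ in $\mathcal C_{2,\mu}$.

*Proof:* Measure hop distances from the home of $o$, and put $n=r+1$. Let $N_j$ count the events with home at distance $j$. Let $h(x)$ be the least distance of a sensor whose region contains $x$. On the gate of an event with home at distance $j$, we have $h\in\{j-1,j\}$.

If $c_1,\dots,c_n\ge0$ sum to one, then $\theta(x)=\sum_{j>h(x)}c_j$ is therefore a potential, and

$$\mathcal E(\theta)\le\sum_{j=1}^nN_jc_j^2.$$

The choice $c_j=1/n$ gives the first two bounds. For the third, take $c_j=1/(jH)$, where $H=\sum_{j\le n}1/j\ge\log(r+2)$. Summation by parts gives

$$\sum_{j\le n} N_j/j^2\le\mu\sum_{j\le n}(2j-1)/j^2\le2\mu H,$$

so $\mathcal E(\theta)\le2\mu/H$. ∎

## IV. A Window Algorithm for Data Association

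The algorithm treats a measurement that falls outside the window as a missed detection.

**Algorithm 1** Window Data Association

```
Input: event o, radius r
Collect the measurements in W = W_r
for all events k with a_k = (integral of L_k over W) > 0 do
    Give k detection probability p_d a_k and density L_k / a_k on W
end for
Return the association probabilities of o in this JPDA problem
```

The output is $P(X_o=y\mid Y\cap W)$. Our concern is the radius of communication. If the window problem is solved approximately, the solver's error is added to the following bound.

*Theorem 1:* For every model of Section II, every event $o$ and every measurable $W\supseteq G_o$, the estimate $\hat\beta_{yo}=P(X_o=y\mid Y\cap W)$ satisfies

$$\mathrm{err}\le\exp(-\mathcal R(W)/2).$$

The proof is in Appendix A. It starts from the disagreement path between two random matchings, as in van den Berg [10], and uses a slowly varying test function, as in [6], [9], [11]. The step that joins these ideas is to cut the path at $o$ and reverse one half. This produces one explanation of the data with no copy of $o$ and another with two copies. When the resistance is large, few scans admit both.

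Lemma 1 gives the following consequence.

*Corollary 1:* The error of Algorithm 1 is at most $e^{-(r+1)^2/(2K)}$ in $\mathcal C_K$, at most $e^{-(r+1)/(2\mu)}$ in $\mathcal C_{1,\mu}$, and at most $(r+2)^{-1/(4\mu)}$ in $\mathcal C_{2,\mu}$.

## V. Lower Bounds for Sensor Networks

In each example, a count over the whole network reveals one bit about $X_o$, while the window conceals that bit.

*Lemma 2:* Let $\xi$ indicate that $o$ is detected in a given set $A$. Suppose that some function of $Y$ equals $\xi$ with probability at least $1-\delta$, and that every randomized guess of $\xi$ from $Y\cap W_r$ fails with probability at least $P_{\rm e}$. Then every $r$-hop algorithm has $\mathrm{err}\ge P_{\rm e}-2\delta$.

*Proof:* Let $b=\sum_{y\in Y\cap G_o\cap A}\beta_{yo}=P(\xi=1\mid Y)$. Let $\hat b$ be the corresponding sum of estimates, clipped to $[0,1]$. Guessing $1$ with probability $\hat b$ shows that $\mathbb E|\hat b-\xi|\ge P_{\rm e}$. Also,

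$$\mathbb E|b-\xi|=2\,\mathbb E\,b(1-b)\le2\,\mathbb E\min(b,1-b)\le2\delta.$$

Since $\mathrm{err}\ge\mathbb E|\hat b-b|$, the triangle inequality completes the proof. ∎

We first show that the exponent in Theorem 1 is exact. The proof is in Appendix B.

*Theorem 2:* For all integers $m\ge1$ and $r\ge0$, there is a model in $\mathcal C_{1,3m}$ with $K=m(r+1)+1$, $p_{\rm d}<1$ and $\lambda_{\rm f}=1$, and an event with $\mathcal R(W_r)=(r+1)/m$, for which every $r$-hop algorithm has

$$\mathrm{err}\ge\tfrac14\exp\big(-Q/2-\sqrt Q\big),\qquad Q=(1+4/m)\,\mathcal R(W_r).$$

We next construct networks in dimension $d\in\{2,3\}$. Put $n=3(r+1)$, and call $v\in\mathbb Z_{\ge0}^d$ *inner* if $|v|_1<n$. The *right lattice* consists of the directed edges $(v,v+e_i)$ with $v$ inner and $1\le i\le d$. The *left lattice* is its image under $x\mapsto-e_1-x$. A *bridge* edge joins $-e_1$ to $0$.

Each edge has a sensor whose region is the ball of radius $0.6$ about its midpoint. The bridge sensor is home to $o$ alone, and every other sensor is home to $m$ events. The density is $O(m)$.

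Let the *cell* $A_v$ be the ball of radius $0.1$ about vertex $v$. We allow any likelihoods that are at least $\kappa$ times the uniform density on the two end cells of the event's edge, where $0<\kappa\le1$. A Gaussian of fixed covariance, centered at the midpoint and gated to the sensing region, has a constant $\kappa>0$. The uniform density on the two cells has $\kappa=1$.

*Theorem 3:* There is an absolute constant $C_0$ with the following property. In the network above, suppose that $(1-p_{\rm d})K+\lambda_{\rm f}\,\mathrm{vol}(\mathcal X)\le\kappa/60$, and that either

- $d=2$ and $\kappa m\ge C_0\log(r+2)$, or
- $d=3$ and $\kappa m\ge C_0$.

Then every $r$-hop algorithm has $\mathrm{err}\ge\kappa/4$ at $o$.

The proof rests on a statement about random flows. For a vector $z$ indexed by the edges of the right lattice, let $\operatorname{div}z$ be outflow minus inflow, recorded at inner vertices only. Let $\mathbf 1_0$ be the indicator of the origin.

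*Lemma 3:* Let $M$ be a positive even integer. Declare each edge *good* independently, with a common probability of at least $1-e^{-M/4}$, and let $\mathcal G$ be the set of good edges. Let $z_e+M/2$ be independent $\mathrm{Bin}(M,1/2)$ variables on good edges, and let $z_e=0$ elsewhere. Let $\tau$ be the total variation distance between the laws of

$$(\mathcal G,\operatorname{div}z)\quad\text{and}\quad(\mathcal G,\operatorname{div}z-\mathbf 1_0).$$

There is an absolute constant $C_1$ such that $\tau\le1/5$ if $d=2$ and $M\ge C_1\log(n+1)$, or if $d=3$ and $M\ge C_1$.

The proof is in Appendices C and D. For $d=3$, we adapt the random-path argument of Peres and Sly [7]. The known planar form of that argument [12] loses a logarithmic factor, which here would give a radius of only about $e^{\sqrt m}$. For $d=2$, we instead shift the integer flow by a fractional flow and control the effect of integrality by Poisson summation. The separation of spin waves from vortices in [13] is a precedent for this idea.

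*Proof of Theorem 3:* First take $p_{\rm d}=1$ and $\lambda_{\rm f}=0$. Let $V_+$ and $V_-$ be the unions of the sensing regions of the right and left lattices.

A right midpoint and a left midpoint differ by $e_1+c+c'$, where $c,c'$ have nonnegative coordinates and length at least $1/2$. Their distance is at least $\sqrt{3/2}>1.2$, so $V_+$ and $V_-$ are disjoint. The number of measurements in $V_+$ therefore determines $\xi=\mathbf 1\{X_o\in V_+\}$.

The window $W_r$ lies within distance $1.2r+0.6$ of $-e_1/2$. Since $n/\sqrt3-0.1>1.2r+0.6$, it meets only the cells of inner vertices and their mirror images.

Write each likelihood as a mixture. With probability $\kappa$ the event is *active* and its measurement is uniform on its two cells. Put $M=2\lfloor\kappa m/4\rfloor$, and call a lattice edge good if it has at least $M$ active events. By the Chernoff bound, this fails with probability at most $e^{-\kappa m/8}\le e^{-M/4}$.

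On each good edge, call the first $M$ active events *hidden*. Tell the observer which events are active, and give it the labeled measurement of every event except $o$ and the hidden events. Also show it all measurements in the inner cells of both lattices. This can only help it.

Condition on $o$ being active, so that $\xi$ is a fair bit. The remaining unlabeled measurements are uniform within their cells, so only their counts matter. On a good edge, let $z_e+M/2$ be the number of hidden events that report in the head cell. Given $\mathcal G$, the counts on the right are equivalent to $\operatorname{div}z-\xi\mathbf 1_0$. The left lattice gives an independent copy with $1-\xi$ in place of $\xi$. Given the good edges, the other revealed information is independent of $\xi$ and the flows.

The two values of $\xi$ thus give observations at total variation distance at most $2\tau$. For $C_0$ large enough, Lemma 3 shows that every guess fails with probability at least $\kappa(1-2\tau)/2\ge0.3\kappa$.

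The actual model can be coupled to this one so that they agree except with probability at most $\delta=\kappa/60$. Lemma 2 then gives $\mathrm{err}\ge0.3\kappa-3\delta=\kappa/4$. ∎

For $d=3$ and fixed $m$ and $\kappa$, we may take $1-p_{\rm d}$ and $\lambda_{\rm f}$ of order $r^{-3}$. Then $\Omega(\alpha^{1/6})$ hops are necessary. Some power of $\alpha$ in (1) is therefore unavoidable, even for model-generated scans with bounded density and gated Gaussian likelihoods.

Let $r^*(\mathcal C,\epsilon)$ be the least $r$ such that every event of every model in $\mathcal C$ has an $r$-hop algorithm with error at most $\epsilon$. Our results combine as follows.

*Theorem 4:* As $\epsilon\to0$ and $K/\log(1/\epsilon)\to\infty$,

$$r^*(\mathcal C_K,\epsilon)=(1+o(1))\sqrt{2K\log(1/\epsilon)}.$$

There are absolute constants $c,\mu_0>0$ such that, for $\mu\ge\mu_0$ and $0<\epsilon\le1/5$,

$$\begin{gathered}
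c\mu\log(1/\epsilon)\le r^*(\mathcal C_{1,\mu},\epsilon)\le2\mu\log(1/\epsilon),\\
e^{c\mu}\le r^*(\mathcal C_{2,\mu},\epsilon)\le\epsilon^{-4\mu},\\
r^*(\mathcal C_{3,\mu},\epsilon)=\infty.
\end{gathered}$$

*Proof:* The upper bounds follow from Corollary 1.

For $\mathcal C_K$, fix $0<s<1$ and apply Theorem 2 with $r+1=\lfloor s\sqrt{2K\log(1/\epsilon)}\rfloor$ and $m=\lfloor(K-1)/(r+1)\rfloor$. Then $m\to\infty$, and the error is at least $\epsilon^{s^2+o(1)}$, which eventually exceeds $\epsilon$.

For the line, take $m=\lfloor\mu/3\rfloor$, so that $Q\le5(r+1)/m$. Since $\epsilon\le1/5$, the bound of Theorem 2 exceeds $\epsilon$ whenever $Q$ is at most a small absolute multiple of $\log(1/\epsilon)$.

For $d=2,3$, apply Theorem 3 with $\kappa=1$ and with $m$ a small constant multiple of $\mu$. ∎

## VI. Conclusions

On model-generated scans with each gate in one sensor's range, the radius needed for data association is bounded in terms of an effective resistance, and the constant in the exponent is optimal. A guarantee independent of the parameters in (1) exists at bounded density in one and two dimensions, but not at large density in three.

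Our planar bounds agree up to a constant factor in the exponent only at fixed accuracy. We have not proved that the dependence on $\epsilon$ in $\epsilon^{-4\mu}$ is necessary. The lower bounds concern a designated event in a constructed network, and a typical event in a random deployment may need fewer hops.

## VII. Appendix

### A. Proof of Theorem 1

Let $U=Y\cap W$. The *slots* are the points of $U$ together with two private symbols, $\mathsf{miss}_k$ and $\mathsf{out}_k$, for each event. An *assignment* is an injective map $\omega$ with $\omega(k)\in U\cup\{\mathsf{miss}_k,\mathsf{out}_k\}$. Its weight is

$$w(\omega)=\lambda_{\rm f}^{\,|U\setminus\operatorname{im}\omega|}\prod_kw_k(\omega(k)),$$

where $0^0=1$ and

$$w_k(y)=p_{\rm d}L_k(y),\quad w_k(\mathsf{miss}_k)=1-p_{\rm d},\quad w_k(\mathsf{out}_k)=p_{\rm d}\int_{\mathcal X\setminus W}L_k.$$

Let $dU$ be the measure $e^{-\lambda_{\rm f}\mathrm{vol}(W)}dy_1\cdots dy_N/N!$ on $N$-point subsets of $W$, summed over $N\ge0$. For any set of events, $w(\omega)\,dU$ is the joint law of the window data and the true assignment. We consider only assignments of positive weight, and write $Z(U)=\sum_\omega w(\omega)$ for the original set of events.

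*Step 1: reduction to a path.* Let $\omega$ be the true assignment, and let $\omega'$ be a conditionally independent copy given $U$. Put $\Lambda=\{k:\omega(k)=\mathsf{out}_k\}$.

Given $(U,\omega)$, the law of $Y\setminus W$ depends only on $\Lambda$. Hence the law of $\omega(o)$ given $(Y,\Lambda)$ equals its law given $(U,\Lambda)$. By convexity,

$$\mathrm{err}\le\mathbb E\,\big\|P(\omega(o)\in\cdot\mid U,\Lambda)-P(\omega(o)\in\cdot\mid U)\big\|_{\rm TV}.$$

The right side is the total variation distance between the laws of $(U,\Lambda,\omega(o))$ and $(U,\Lambda,\omega'(o))$.

Join each event on which $\omega$ and $\omega'$ disagree to its two slots. The nontrivial components are cycles and paths, and each path ends in two slots. Exchanging $\omega$ and $\omega'$ on a component gives two assignments with the same product of weights.

Let $B$ be the set of pairs for which the component of $o$ contains an $\mathsf{out}$ slot. On the complement of $B$, exchanging that component is a measure-preserving involution. It fixes $\Lambda$ and swaps $\omega(o)$ with $\omega'(o)$. Therefore

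$$\mathrm{err}\le P(B). \tag{2}$$

*Step 2: a test statistic.* Fix a potential $\theta$ with energy $\mathcal E$. Extend it to slots by $\theta(\mathsf{out}_k)=0$ and $\theta(\mathsf{miss}_k)=\sup_{G_k}\theta$.

Before conditioning on $U$, the variables $\theta(\omega(k))$ are independent, and each lies in $[\inf_{G_k}\theta,\sup_{G_k}\theta]$ almost surely. Let $\bar\theta_k$ be their means, and define

$$T(\omega)=\sum_{k\in\{1,\dots,K\}\setminus\{o\}}\big(\theta(\omega(k))-\bar\theta_k\big).$$

We use two other models. In the *minus* model, $o$ is deleted. In the *plus* model, an independent copy $o^*$ of $o$ is added. For $t>0$, put

$$Z^-(U)=\sum_{\omega^-}w(\omega^-)e^{tT(\omega^-)},\qquad Z^+(U)=\sum_{\omega^+}w(\omega^+)e^{-tT(\omega^+)},$$

where the sums run over assignments of the respective models. Hoeffding's lemma gives

$$\int Z^\pm(U)\,dU\le e^{t^2\mathcal E/8}. \tag{3}$$

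*Step 3: reversing half of the path.* Let $(\omega,\omega')\in B$. The component of $o$ is a path, and deleting $o$ leaves two arms. Their slots are $a_0,\dots,a_\ell$ and $a'_0,\dots,a'_{\ell'}$, with $a_0=\omega(o)$ and $a'_0=\omega'(o)$. Their events satisfy

$$\omega'(k_i)=a_{i-1},\quad\omega(k_i)=a_i,\qquad\omega(k'_i)=a'_{i-1},\quad\omega'(k'_i)=a'_i.$$

Obtain $\omega^+$ from $\omega$ by sending each $k'_i$ to $a'_i$ and sending $o^*$ to $a'_0$. If $a'_0=\mathsf{miss}_o$, use $\mathsf{miss}_{o^*}$ instead. Obtain $\omega^-$ from $\omega'$ by deleting $o$ and sending each $k'_i$ to $a'_{i-1}$.

Both maps are assignments. The event factors and the total number of unused measurements are unchanged, so

$$w(\omega^+)w(\omega^-)=w(\omega)w(\omega').$$

The map $(\omega,\omega')\mapsto(\omega^+,\omega^-)$ is injective. Indeed, the second arm is recovered by starting at $o^*$ and following $\omega^+$ and the inverse of $\omega^-$ alternately.

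Since $\theta(a_0)=\theta(a'_0)=1$, telescoping along the arms gives

$$T(\omega^-)-T(\omega^+)=\big(1-\theta(a_\ell)\big)+\big(1-\theta(a'_{\ell'})\big)+D\ge1+D.$$

Here $D$ is the sum of $\theta(\omega'(k))-\theta(\omega(k))$ over the events off the path. The inequality holds because one end of the path is an $\mathsf{out}$ slot.

Exchanging all other components is a weight-preserving involution of $B$ that negates $D$. Thus $b(U)=\sum_Bw(\omega)w(\omega')$ satisfies

$$\begin{aligned}
b(U)&\le\sum_Bw(\omega)w(\omega')\cosh(tD)\\
&=\sum_Bw(\omega)w(\omega')e^{tD}\le e^{-t}Z^-(U)Z^+(U).
\end{aligned}$$

We also have $b\le Z^2$. The Cauchy–Schwarz inequality and (3) now give

$$P(B)=\int_{Z>0}\frac bZ\,dU\le\int\sqrt b\,dU\le e^{-t/2+t^2\mathcal E/8}.$$

Take $t=2/\mathcal E$, or let $t\to\infty$ if $\mathcal E=0$. By (2), $\mathrm{err}\le e^{-1/(2\mathcal E)}$. Optimizing over $\theta$ proves the theorem. ∎

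### B. Proof of Theorem 2

We use a chain of shifted binomial variables, a device that also appears in [7, Section 3]. Put $n=r+1$. For $0\le j\le n$, sensor $j$ has region $[j,j+3/2]$, and we define the cell $A_j=[j+1,j+1+a]$, where $0<a<1/2$. Let $A_*=[0,1)$.

Sensor $j\ge1$ is home to $m$ events that are uniform on the gate $A_{j-1}\cup A_j$. Sensor $0$ is home to $o$, whose gate is $A_*\cup A_0$ and whose density is the equal mixture of the uniform densities on these two sets.

The sensing graph is a path, so the model is in $\mathcal C_{1,3m}$. The window $W_r$ contains every cell except $A_n$, which it does not meet. A potential must fall by one across $n$ groups of $m$ events. The least energy is $m/n$, attained by equal steps, so $\mathcal R(W_r)=n/m$.

Let $\xi$ indicate that $o$ is detected in $A_0$. First suppose that there are no misses and no false alarms in $A_0,\dots,A_n$. The total count in these cells is then $mn+\xi$.

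Let $z_j\sim\mathrm{Bin}(m,1/2)$ count the events of sensor $j$ that report in $A_j$. The count in $A_0$ is $\xi+m-z_1$. For $1\le j<n$, the count in $A_j$ is $z_j+m-z_{j+1}$. All these counts are functions of $(z_j-\xi)_{j\le n}$. The count in $A_*$ is an independent Poisson variable of mean one, plus $1-\xi$. Given the counts, the window data carry no further information about $\xi$.

Define the *overlap* of two mass functions as the sum of their pointwise minimum. The best guess of a fair bit fails with probability equal to half the overlap of the two conditional laws. The overlap of product laws is at least the product of the overlaps. The Poisson count has overlap $1-1/e$.

It remains to compare the $n$-fold products of $b(z)$ and $b(z+1)$, where $b$ is the $\mathrm{Bin}(m,1/2)$ mass function. For $-1\le z\le m$, write

$$b(z)=\bar b(z)(1+u),\qquad b(z+1)=\bar b(z)(1-u),$$

where

$$\bar b(z)=2^{-m-1}\binom{m+1}{z+1},\qquad u=\frac{2(z+1)}{m+1}-1.$$

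Under $\bar b$, the variable $u$ is the mean of $m+1$ independent signs. Since $\sqrt{1-u^2}\ge1-u^2/2-u^4/2$,

$$F:=\mathbb E_{\bar b}\sqrt{1-u^2}\ge1-\frac{m+4}{2(m+1)^2}.$$

It follows that

$$\frac{1-F}F\le\frac{m+4}{2m^2}=\frac Q{2n}.$$

Under the law $\bar b\sqrt{1-u^2}/F$, the variable $x=\operatorname{artanh}u$ is symmetric. Since $\cosh x=(1-u^2)^{-1/2}$, it satisfies

$$\mathbb Ex^2\le2\,\mathbb E(\cosh x-1)\le2(1-F)/F\le Q/n.$$

Let $x_1,\dots,x_n$ be independent copies. By Jensen's inequality and $\log F\ge1-1/F$, the overlap of the two products is

$$F^n\,\mathbb E\,e^{-|x_1+\dots+x_n|}\ge e^{-Q/2-\sqrt Q}.$$

Every guess therefore fails with probability at least $0.31\,e^{-Q/2-\sqrt Q}$.

The actual model can be coupled to this one so that they agree except with probability at most $\delta=K(1-p_{\rm d})+(n+1)a$. Choose $p_{\rm d}<1$ and $a>0$ so that $\delta\le0.02\,e^{-Q/2-\sqrt Q}$. Lemma 2 gives $\mathrm{err}\ge0.31\,e^{-Q/2-\sqrt Q}-3\delta$, as required. ∎

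### C. Proof of Lemma 3 for $d=2$

Here $C$ and $c$ denote positive absolute constants, $M$ is large, and $\eta$ denotes a bound of the form $Ce^{-cM}$. There are at most $2n^2$ edges. At a cost of $n^2\eta$ in $\tau$, we may assume that all are good.

*Step 1: interpolating the binomial law.* For real $x$, Cauchy's beta integral [14, Eq. 5.12.5] gives

$$f(x):=\frac1{2\pi}\int_{-\pi}^{\pi}\cos^M(\phi/2)\,e^{i\phi x}\,d\phi=\frac{2^{-M}M!}{\Gamma(\frac M2+1+x)\,\Gamma(\frac M2+1-x)}.$$

On the integers, $f$ is the law of $z_e$. It is even, and it is positive and log-concave for $|x|<M/2+1$. The reflection formula gives

$$|f(x)|=\frac{2^{-M}M!\,|\sin\pi x|}{\pi\prod_{|j|\le M/2}|x+j|}\le\frac{2^{-M}}{(|x|-M/2)^2}\qquad(|x|\ge M/2+1). \tag{4}$$

The Fourier transform of $f$ is supported in $[-\pi,\pi]$. By Poisson summation and (4), for every real $t$,

$$\sum_{z\in\mathbb Z}f(z+t)=1,\qquad\sum_{z\in\mathbb Z}|f(z+t)|\le1+\eta. \tag{5}$$

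Since $f$ decreases on $[0,M/2+1]$, the binomial tail bound and (4) give

$$\sum_{|z|>M/4}|f(z+t)|\le\eta\qquad(|t|\le1). \tag{6}$$

Finally, $(\log\Gamma)''(y+1)\le1/y$ for $y>0$, and $(\log f)'(0)=0$. Hence

$$|(\log f)'(x)|\le8|x|/M\qquad(|x|\le M/3). \tag{7}$$

For a real edge vector $t$, define the signed measure $\nu_t(z)=\prod_ef(z_e+t_e)$ on integer edge vectors. Let $P_t$ be its image under $\operatorname{div}$.

Let $\gamma$ be the indicator of a directed path from the origin to level $|v|_1=n$. Then $\operatorname{div}\gamma=\mathbf 1_0$, so $P_0$ and $P_\gamma$ are the laws of $\operatorname{div}z$ and $\operatorname{div}z-\mathbf 1_0$. We must bound $\|P_0-P_\gamma\|_1$.

*Step 2: a fractional shift.* Consider the Pólya urn path, which steps from $(i,j)$ to $(i+1,j)$ with probability $(i+1)/(i+j+2)$, and otherwise to $(i,j+1)$. Its position on each level is uniform. Let $\iota_e$ be the probability that it uses edge $e$. On the edges leaving level $s$, these probabilities sum to one and are at most $1/(s+1)$. Thus

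$$\sum_e\iota_e^2\le1+\log n.$$

For $|t|\le1$, let $g_t$ be $f(\cdot+t)$ restricted to the integers $|z|\le M/4$ and normalized. By (5) and (6), $\|g_t-f(\cdot+t)\|_1\le\eta$.

On this range, (7) shows that $q(z)=f(z+t)/f(z)$ satisfies

$$|\log q(z)|\le8|t|(|z|+1)/M\le3.$$

The $\chi^2$-divergence of $g_t$ from $g_0$ is therefore

$$\frac{\operatorname{Var}_{g_0}q}{(\mathbb E_{g_0}q)^2}\le\frac{Ct^2\,\mathbb E_{g_0}(|z|+1)^2}{M^2}\le\frac{Ct^2}M.$$

Relative entropy is at most this divergence and adds over products. Apply Pinsker's inequality, and then replace the truncated factors one at a time. This gives

$$\|P_0-P_\iota\|_1\le\|\nu_0-\nu_\iota\|_1\le C\sqrt{\frac{1+\log n}M}+n^2\eta(1+\eta)^{2n^2}. \tag{8}$$

*Step 3: circulations.* For an inner vertex $v$, let $\sigma_v$ be the unit circulation around the square with lower left corner $v$, restricted to the edges of the lattice. It has four nonzero entries, or two if $|v|_1=n-1$. In both cases $\operatorname{div}\sigma_v=0$.

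Any directed path to level $n$ can be changed into any other by swapping consecutive steps and changing the last step. Each such move adds some $\pm\sigma_v$. Since $\iota$ is an average of paths, $\gamma-\iota$ is a real combination of the at most $n^2$ vectors $\sigma_v$.

We claim that, for every real edge vector $t$ and every real $s$,

$$\|P_{t+s\sigma_v}-P_t\|_1\le\eta(1+\eta)^{2n^2}. \tag{9}$$

The divergence is constant on each class $z+\mathbb Z\sigma_v$, so it suffices to compare the masses of these classes. By (5), the edges outside the support of $\sigma_v$ contribute a factor of at most $(1+\eta)^{2n^2}$.

On the remaining $\ell\in\{2,4\}$ edges, evenness of $f$ lets us take $\sigma_v=(1,\dots,1)$. The mass of a class is then

$$\Psi_z(s)=\sum_{h\in\mathbb Z}\prod_{i=1}^{\ell}f(z_i+t_i+h+s).$$

This function is continuous and has period one, so we may take $s\in[0,1]$. By the convolution theorem, its $j$-th Fourier coefficient has modulus at most

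$$(2\pi)^{1-\ell}\int_{\substack{\phi_1+\dots+\phi_\ell=2\pi j\\ |\phi_i|\le\pi}}\ \prod_{i=1}^\ell\cos^M(\phi_i/2)\,d\phi_1\cdots d\phi_{\ell-1}.$$

This vanishes for $|j|\ge2$. For $|j|=1$, some $|\phi_i|$ is at least $\pi/2$, so the expression is at most $2^{-M/2}$. Thus

$$|\Psi_z(s)-\Psi_z(0)|\le4\cdot2^{-M/2}.$$

At most $(M+5)^4$ classes contain a point with $|z_i+t_i|\le M/2+2$ for all $i$. Together they contribute at most $\eta$. In every other class, each point has a coordinate to which (4) applies, both before and after the shift by $s$. By (4) and (5), these classes have total absolute mass at most $\eta$ under either measure. This proves (9).

Applying (9) once for each inner vertex gives

$$\|P_\iota-P_\gamma\|_1\le n^2\eta(1+\eta)^{2n^2}.$$

Together with (8), this shows that $\tau\le1/5$ when $M\ge C_1\log(n+1)$ and $C_1$ is large enough. ∎

### D. Proof of Lemma 3 for $d=3$

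Benjamini, Pemantle and Peres [15, Theorem 1.3] prove that there is a probability measure on infinite directed paths from the origin of $\mathbb Z^3$ such that the number $I$ of edges shared by two independent paths satisfies $P(I\ge j)\le C\zeta^j$ for all $j$, with constants $C<\infty$ and $\zeta<1$. We use the first $n$ edges of such a path.

Let $\nu$ be the law of the state of one edge, which records whether it is good and its value $z_e$. Let $\nu^-$ be $\nu$ conditioned on the edge being good with $z_e<M/2$. This condition has probability $p\ge1-e^{-M/4}-2^{-M}$. Let $\nu^+$ be the image of $\nu^-$ under $z_e\mapsto z_e+1$.

The density $d\nu^-/d\nu$ has second moment $1/p$. The density $d\nu^+/d\nu$ vanishes on bad edges. On a good edge with $k=z_e+M/2$, it equals

$$\frac{k}{p\,(M-k+1)}.$$

This is at most $M/p$, and $k/M$ concentrates exponentially at $1/2$. Hence the larger of the two second moments, which we call $\chi$, tends to one as $M\to\infty$.

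Let $\mathbf P$ be the product of the laws $\nu$. Define $\mathbf P^\pm$ by drawing a path and using $\nu^\pm$ on its edges and $\nu$ elsewhere. Expanding the square with two independent paths gives

$$\mathbb E_{\mathbf P}\Big[\Big(\frac{d\mathbf P^\pm}{d\mathbf P}\Big)^2\Big]\le\mathbb E\chi^I,\qquad\text{so}\qquad\|\mathbf P^\pm-\mathbf P\|_{\rm TV}\le\tfrac12\sqrt{\mathbb E\chi^I-1}.$$

The law of $(\mathcal G,\operatorname{div}z-\mathbf 1_0)$ under $\mathbf P^+$ equals the law of $(\mathcal G,\operatorname{div}z)$ under $\mathbf P^-$. Therefore $\tau\le\sqrt{\mathbb E\chi^I-1}$. This bound does not depend on $n$, and it tends to zero as $M\to\infty$ by dominated convergence. ∎
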